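# Complexity Analysis of Normalizing Constant Estimation: Sharp Exponents beyond the Wasserstein-2 Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) estimates $Z=\int_{\mathbb R^d}e^{-V}$ by following a curve of measures that ends at $\pi\propto e^{-V}$. For $\beta$-smooth $V$, Guo, Tao and Chen bounded the cost of relative error $\varepsilon$ by $\widetilde O(d\beta^2\mathcal A_2^2/\varepsilon^4)$, where $\mathcal A_2$ is the Wasserstein-2 action of the curve. We show that the Wasserstein-$p$ action $\mathcal A_p$ suffices for every $p>1$, although it can be exponentially smaller, and that smoothness can be dropped. If the scores along the curve have $L^s$ norm at most $G$, then for $1<p\le2$ AIS needs
$$O\big((G\mathcal A_p^{1/p}/\varepsilon)^\kappa\big),\qquad \frac1\kappa=1-\frac1p-\frac1s>0,$$
function values, apart from a Fisher–Rao term. We prove a lower bound for all algorithms that matches this up to logarithms. When $1/p+1/s\ge1$, exponentially many queries are necessary.

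## 1 Introduction

We consider the query complexity of computing the normalizing constant of a density $\pi\propto e^{-V}$ that may have many modes. AIS (Neal, 2001) and the Jarzynski equality (Jarzynski, 1997) move a particle along a curve $(\pi_\theta)_{\theta\in[0,1]}$ from an easy distribution to $\pi$, and recover $Z$ from the work done on it.

Guo, Tao and Chen (2026, Thm. 4), hereafter GTC, analyzed AIS without isoperimetry. For a $\beta$-smooth potential with second moment $m^2$, they obtained the complexity
$$\widetilde O\Big(\frac{d^{4/3}}{\varepsilon^2}\vee\frac{m\beta\mathcal A_2^{1/2}}{\varepsilon^2}\vee\frac{d\beta^2\mathcal A_2^2}{\varepsilon^4}\Big).\tag{1}$$
Their proof uses Girsanov's theorem, which requires a square-integrable velocity field. A tiny mass crossing a bottleneck can then dominate the bound. Their discretization also requires a Lipschitz score. This paper determines how much integrability of the velocity and of the score is needed, and at what cost.

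**Contributions.**

**1.** In Sec. 3 we bound the error of the Jarzynski estimator for arbitrary invariant kernels, using only bounded test functions.

**2.** Thm. 2 gives the bound in the abstract. It uses no gradients or smoothness and has no explicit dependence on $d$.

**3.** With the assumptions and curve of GTC, Thm. 3 gives the leading term $\widetilde O\big((\sqrt{d\beta}\,\mathcal A_p^{1/p}/\varepsilon)^{p/(p-1)}\big)$ for every $p\in(1,2]$. The endpoint $p=2$ already improves (1) by a factor $\beta\mathcal A_2/\varepsilon^2\gtrsim d/\varepsilon^2$, up to logarithms. For $p<2$ the bound is polynomial on targets whose $\mathcal A_2$ is exponential.

**4.** In Sec. 5 we prove that the exponents in items 2 and 3 are optimal, and that polynomial complexity is possible exactly when $1/p+1/s<1$.

**Related Works.**

**I. Annealing and the action.** Guo, Tao and Chen (2025) introduced the action into the analysis of annealed sampling. GTC, the closest work to ours, extended it to normalizing constants. They also observed an exponential gap between $W_1$ and $W_2$ speeds and left the tightness of their bounds open. We use their accuracy criterion and two-phase design. He et al. (2026) define an action on finite spaces. Bounding the action through a Poincaré inequality, as we do twice below, follows Chemseddine et al. (2025).

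**II. Other complexity results.** Ge, Lee and Lu (2020) treat log-concave targets, and Agarwal et al. (2026) treat Langevin AIS at low temperature. Patel et al. (2026) analyze one-particle AIS, including Metropolis kernels, under geometric ergodicity. Andrieu et al. (2024) and Power (2026) study random-walk Metropolis for a fixed target.

**III. Origins of the techniques.** Our error functional adapts the $H^{-1}$ norm of Kipnis and Varadhan (1986). Pairing a Dirichlet form with a sup norm comes from weak Poincaré inequalities (Röckner and Wang, 2001), which Huang et al. (2025) applied to annealing. Hiding mass in a small volume is a standard lower-bound device (e.g., He and Zhang, 2025). Our task is to do so while keeping the action and the score small. Similar integrability thresholds occur for transport equations (DiPerna and Lions, 1989) and weighted Sobolev spaces (Zhikov, 1998).

**Notations and Definitions.** Throughout, $q=p/(p-1)$ and $\xi\sim\mathcal N(0,I)$. The space $C_b^1$ consists of bounded $C^1$ functions with bounded gradient. A $C^2$ function is $\beta$-smooth if its Hessian has operator norm at most $\beta$. Constants in $O$ and $\Omega$ may depend on the fixed exponents $p,s,r$, and a tilde hides logarithms. Constants in $\lesssim$ are universal.

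## 2 Preliminaries and Problem Setting

> **Aim:** For $\varepsilon\in(0,\frac12]$, use few queries to the potential to produce $\widehat Z$ with $\Pr(|\widehat Z/Z-1|\le\varepsilon)\ge\frac34$.

Let $\pi_\theta=e^{-V_\theta}/Z_\theta$, with real-valued $V_\theta$ and $V_1=V$. The two usual geometric interpolations are
$$V_\theta=(1-\theta)\tfrac12\|\cdot\|^2+\theta V,\tag{2}$$
$$V_\theta=V+\tfrac{\lambda(\theta)}2\|\cdot\|^2,\qquad\lambda(\theta)=2\beta(1-\theta)^r,\quad r\ge1.\tag{3}$$
The bound (1) concerns (3). The following assumption is in force throughout.

**Assumption 1.** There is a Borel function $g$ such that, for every $x$, the map $\theta\mapsto\log\pi_\theta(x)$ is absolutely continuous with derivative $g_\theta(x)$. The Fisher–Rao action $\mathcal J:=\int_0^1\mathbb E_{\pi_\theta}g_\theta^2\,d\theta$ is finite.

For (2), $\mathcal J$ is the symmetrized KL divergence between the endpoints.

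If the curve is absolutely continuous in $W_p$, define
$$|\dot\pi|_{p,\theta}=\lim_{\delta\to0}\frac{W_p(\pi_{\theta+\delta},\pi_\theta)}{|\delta|},\qquad\mathcal A_p=\int_0^1|\dot\pi|_{p,\theta}^p\,d\theta,\qquad\mathcal L_p=\mathcal A_p^{1/p}.$$
The quantity $\mathcal L_p$ is nondecreasing in $p$. We work with its dual form.

**Definition 1.** For $1<p<\infty$, a Borel function $a_\theta\ge0$ is a *$p$-speed* if, for a.e. $\theta$,
$$|\mathbb E_{\pi_\theta}[g_\theta F]|\le a_\theta\|\nabla F\|_{L^q(\pi_\theta)}\quad\text{for all }F\in C_b^1.$$

**Lemma 1.** (i) If the curve is absolutely continuous in $W_p$, then $|\dot\pi|_{p,\theta}$ is a $p$-speed. (ii) If all $\pi_\theta$ have finite $p$-th moments and $a\in L^p(0,1)$ is a $p$-speed, then the curve is absolutely continuous in $W_p$ and $\mathcal L_p\le\|a\|_{L^p}$.

The proof is in App. A. We use one of the next two assumptions at a time. The second is that of GTC.

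**Assumption 2.** For some $s\in[1,\infty)$, a Borel function $G_\theta>0$, and a.e. $\theta$, we have $\pi_\theta^{1/s}\in W^{1,s}(\mathbb R^d)$ and $s\|\nabla\pi_\theta^{1/s}\|_{L^s}\le G_\theta$.

For locally Lipschitz $V_\theta$, this says exactly that $\|\nabla V_\theta\|_{L^s(\pi_\theta)}\le G_\theta$.

**Assumption 3.** $V$ is $\beta$-smooth, $\nabla V(0)=0$, and $m^2:=\mathbb E_\pi\|\cdot\|^2<\infty$.

**Example 1.** Let $V(x)=\frac12\|x\|^2+\Phi(|x_1|,\dots,|x_d|)$, where $\Phi(y)=\sum_i(y_i-10)^4+\sum_{i<j}c_{ij}|y_i-y_j|$ and $c_{ij}\ge0$. This target has $2^d$ modes and violates Assumption 3, but the curve (2) satisfies Assumption 2 for every $s$. On each orthant, $\pi_\theta$ is 1-strongly log-concave and $g_\theta$ has mean zero by symmetry. The Poincaré inequality on each orthant shows that $\|g_\theta\|_{L^2(\pi_\theta)}$ is a 2-speed, so $\mathcal A_2\le\mathcal J$.

## 3 Analysis of the Jarzynski Equality for Jump Dynamics

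Let $(P_\theta)$ be a measurable family of Markov kernels such that $P_\theta$ preserves $\pi_\theta$. Let $\theta_1<\dots<\theta_M$ be a Poisson process of rate $N$ on $(0,1)$, and put $\theta_0=0$, $\theta_{M+1}=1$. Draw $x_0\sim\pi_0$ and $x_\ell\sim P_{\theta_\ell}(x_{\ell-1},\cdot)$, and set
$$W=\sum_{\ell=0}^M(V_{\theta_{\ell+1}}-V_{\theta_\ell})(x_\ell),\qquad\widehat Z=Z_0e^{-W}.\tag{4}$$
Given the schedule, this is AIS, so $\mathbb E\widehat Z=Z$ (Neal, 2001). It is also the exact Jarzynski estimator of a jump process, so there is no discretization error.

For a bounded Borel function $f=(f_\theta(x))$, write
$$\langle g,f\rangle=\int_0^1\mathbb E_{\pi_\theta}[g_\theta f_\theta]\,d\theta,\qquad
\mathcal E(f)=\int_0^1\!\!\iint|f_\theta(y)-f_\theta(x)|^2P_\theta(x,dy)\,\pi_\theta(dx)\,d\theta,$$
and define
$$\eta_N=\sup\{\langle g,f\rangle:\ f\text{ real},\ |f|\le1,\ \mathcal E(f)\le1/N\}.$$

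**Theorem 1.** The estimator (4) satisfies
$$\Pr(|\widehat Z/Z-1|>\varepsilon)\le17\eta_N/\varepsilon,\qquad\mathrm{TV}(\mathrm{Law}(x_M),\pi)\le2\eta_N.$$

**Sketch of Proof.** We study the characteristic function of the work. Its Feynman–Kac function $f$ has modulus at most one, and the imaginary potential cancels in the energy identity for $|f|^2$. This forces $\mathcal E(f)\lesssim1/N$, so a constant multiple of $f$ is a valid test function. See App. B. $\square$

The constraint $|f|\le1$ lets us go below $p=2$. For bounded functions, $\mathcal E$ controls every $L^q$ norm of the increments.

## 4 Analysis of the Annealed Importance Sampling

We now take $P_\theta$ to be **random-walk Metropolis**. From $x$, it proposes $y=x+h_\theta\xi$ and accepts with probability $1\wedge e^{V_\theta(x)-V_\theta(y)}$. The regularity of the potential enters only through the frequency of steep proposals,
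$$\omega=\int_0^1\Pr_{X\sim\pi_\theta,\ \xi}\big(V_\theta(X+h_\theta\xi)>V_\theta(X)+1\big)\,d\theta.$$

**Proposition 1.** Let $a$ be a $p$-speed and $c_p=(\mathbb E|\xi_1|^p)^{1/p}$. Then
$$\eta_N\le2c_p\|a/h\|_{L^p(0,1)}\big(N^{-1/(q\vee2)}+\omega^{1/q}\big)+2\sqrt{\mathcal J}\,\big(N^{-1/2}+\omega^{1/2}\big).$$

To obtain a deterministic query budget, the algorithm returns $Z_0$ and $x_0$ if $M>2N$. It then makes $O(N)$ evaluations of the functions $V_\theta$. On (2) and (3), each costs one value of $V$. Any known upper bounds can be substituted for the parameters in the next two theorems.

**Theorem 2 (main result).** Suppose that Assumption 2 holds, that $Z_0$ is known, and that $\pi_0$ can be sampled. Let $a$ be a $p$-speed and $L=\|G_\theta a_\theta\|_{L^p(0,1)}$. In particular, one can take $L=G\mathcal A_p^{1/p}$ when $G_\theta\equiv G$. Assume
$$\frac1\kappa:=1-\frac1p-\frac1s>0.$$

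(a) Let $1<p\le2$. For a universal constant $C$, choose
$$N=C\vee\Big(\frac{C\sqrt s\,L}{\varepsilon}\Big)^{\kappa}\vee\frac{C^2\mathcal J}{\varepsilon^2},\qquad h_\theta=\frac{N^{-1/s}}{2\sqrt s\,G_\theta}.$$
Then $|\widehat Z/Z-1|\le\varepsilon$ with probability at least $19/20$, and the law of the final particle is within $1/20$ of $\pi$ in total variation.

(b) For $p>2$, the same guarantees hold with suitable step sizes and $N=O\big(((1\vee L\vee\sqrt{\mathcal J})/\varepsilon)^{2+4/(s-q)}\big)$.

Smooth potentials satisfy Assumption 2 for every $s$. Taking $s$ logarithmic gives the next theorem, which needs neither $Z_0$ nor a sample from $\pi_0$.

**Theorem 3.** Let Assumption 3 hold, let $p\in(1,2]$, and suppose that the curve (3) has finite action $\mathcal A_p$. Then the Aim is achieved with
$$\widetilde O\left(\Big(\frac{\sqrt{d\beta}\,\mathcal A_p^{1/p}}{\varepsilon}\Big)^{\frac p{p-1}}+\frac{d^2+\beta m^2}{\varepsilon^2}\right)$$
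values of $V$. Moreover, $d\le\beta m^2\le6\beta\mathcal A_2$. Hence for $p=2$ the whole bound is $\widetilde O(d\beta\mathcal A_2/\varepsilon^2)$.

The proofs are in App. C.

## 5 Lower Bounds for Normalizing Constant Estimation

In this section algorithms may be randomized and adaptive. A query at $x$ returns $V(x)$ and all derivatives of $V$ at $x$.

**Theorem 4.** Fix $p,s\in[1,\infty)$. Let $L\ge1$, $\varepsilon\le\frac12$, and $\Lambda=L/\varepsilon$.

(a) Suppose $1/p+1/s<1$ and $\Lambda$ is large enough. Consider the $C^\infty$ potentials whose curve (2) satisfies Assumption 2 with a known constant $G$, together with $G\mathcal L_p\le L$ and $\mathcal J\le L$. Achieving the Aim on this class requires $\widetilde\Omega(\Lambda^\kappa)$ queries, already in some dimension $d=O(\log\Lambda)$.

(b) Suppose $1/p+1/s\ge1$. For all large $d$, the same class with $L=d^{O(1)}$ and $\varepsilon=\frac12$ requires $2^d/(20d^2)$ queries.

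(c) Consider Assumption 3 and the curve (3) with $r=1$. Let $p\in(1,2]$, let $\Lambda$ be large, and let $L\ge\log^{C'}\Lambda$ for a universal $C'$. The class with $\sqrt{d\beta}\,\mathcal L_p\le L$ and $d^2+\beta m^2\le L^2$ requires $\widetilde\Omega(\Lambda^{p/(p-1)})$ queries in some dimension $d=O(\log\Lambda)$. For $p=1$ and large $d$, the class with $\beta,m,\mathcal L_1\le d^{O(1)}$ requires $2^d/(20d^2)$ queries.

Thus for $1<p\le2$ the minimax complexity is $\widetilde\Theta(\Lambda^\kappa)$ in (a) and $\widetilde\Theta(\Lambda^{p/(p-1)})$ in (c), and AIS attains both.

All three parts follow from one construction. Write $A\lessapprox B$ if $A\le d^CB$ for a universal $C$.

**Proposition 2.** Let $d$ exceed a universal constant, and let $s\ge1$ and $\varepsilon\in[2^{-d},\frac12]$. Put $\varrho=\varepsilon^{1/p}+\varepsilon\,2^{d(1/q-1/s)}$. There is a family of $C^\infty$ potentials, not depending on $p$, with the following properties.

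(i) Achieving the Aim on the family requires $2^d/(20d^2)$ queries.

(ii) The curve (2) has $G\lessapprox\sqrt s$, $\mathcal J\lessapprox\varepsilon$, and $\mathcal L_p\lessapprox\varrho$ for all $p\in(1,\infty)$.

(iii) If $s>d^2$, Assumption 3 holds with a common $\beta\lessapprox1$ and $m^2\le5d$. The curve (3) with $r=1$ then has $\mathcal L_p\lessapprox1+\varrho$ for all $p\in(1,2]$.

**Sketch of Proof.** We hide mass of about $\varepsilon$ in binary trees of overlapping boxes. Every level occupies a volume fraction of about $2^{-d}$, so queries miss the trees. The level of scale $l$ receives mass of about $\varepsilon\wedge l^s$, which keeps the score bounded in $L^s$. The leaves have scale $2^{-d/s}$ and lie that close to every ambient point. Collecting the hidden mass through them reduces the transport cost from $\varepsilon2^{d/q}$ to $\varepsilon2^{d/q-d/s}$. See App. D. $\square$

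**Remark 1 (exponential gain over $W_2$).** Fix $p\in(1,2)$ and take the family with $s>d^2$ and $\varepsilon=2^{-d/q}$. Then $\beta,m,\mathcal L_p\lessapprox1$, so Thm. 3 gives any constant accuracy in $\mathrm{poly}(d)$ queries. Comparing (i) with the case $p=2$ of Thm. 3 at accuracy $2^{-d/q}$ shows that some member has $\mathcal A_2\ge2^{d(1-2/q)}/\mathrm{poly}(d)$. On that target, every bound that grows as a power of $\mathcal A_2$ is exponential.

## 6 Conclusion, Limitations, and Future Directions

For $1<p\le2$, the integrability exponents of the velocity and the score determine the complexity exponent through $1/p+1/s+1/\kappa=1$. For $p>2$ we identify when the complexity is polynomial, but not the optimal exponent. The hard instances have logarithmic dimension, so they do not determine the best power of $d$ in Thm. 3. Our upper bounds use Metropolis kernels and function values, and make no claim about the unadjusted Langevin kernel of GTC. As in that work, tuning the algorithm requires a bound on the action.

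## A Preliminaries

We use four standard facts.

**(F1)** (Ambrosio et al., 2008, Thm. 8.3.1.) Let $1<p<\infty$. A curve that is absolutely continuous in $W_p$ solves $\partial_\theta\pi_\theta+\nabla\cdot(\pi_\theta v_\theta)=0$ weakly, for a Borel field with $\|v_\theta\|_{L^p(\pi_\theta)}\le|\dot\pi|_{p,\theta}$ a.e. Conversely, suppose a weakly continuous curve with finite $p$-th moments solves this equation with $\int\|v_\theta\|_{L^p(\pi_\theta)}d\theta<\infty$. Then it is absolutely continuous and $|\dot\pi|_{p,\theta}\le\|v_\theta\|_{L^p(\pi_\theta)}$ a.e.

**(F2)** An $\alpha$-strongly log-concave measure satisfies $\operatorname{Var}F\le\alpha^{-1}\mathbb E\|\nabla F\|^2$ (Bakry et al., 2014). If its mode is $0$, then $\mathbb E\|x\|^2\le d/\alpha$.

**(F3)** The standard Gaussian satisfies $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$ (Pisier, 1986).

**(F4)** (Lévy's truncation inequality.) For a real random variable $Y$ and $u>0$,
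$$\Pr(|Y|>2/u)\le u^{-1}\int_{-u}^u(1-\mathbb Ee^{i\tau Y})\,d\tau.$$

**Proof of Lemma 1.** Assumption 1 gives $\partial_\theta\pi_\theta=g_\theta\pi_\theta$, which is integrable on $[0,1]\times\mathbb R^d$. In particular, the curve is continuous in total variation.

(i) Take $v$ from (F1). For $F\in C_c^\infty$, differentiating $\mathbb E_{\pi_\theta}F$ in two ways gives $\mathbb E_{\pi_\theta}[g_\theta F]=\mathbb E_{\pi_\theta}[v_\theta\cdot\nabla F]$ for a.e. $\theta$. Using a countable $C^1$-dense family, we may take the null set independent of $F$. Approximation, cutoff and dominated convergence extend the identity to $C_b^1$. Now apply Hölder's inequality.

(ii) For $F\in C_c^\infty((0,1)\times\mathbb R^d)$,
$$\Big|\iint\partial_\theta F\,d\pi_\theta\,d\theta\Big|=|\langle g,F\rangle|\le\|a\|_{L^p}\|\nabla F\|_{L^q(d\pi_\theta d\theta)}.$$
The Hahn–Banach theorem and $L^q$ duality give a field $v$ that solves the continuity equation and has $\|v\|_{L^p(d\pi_\theta d\theta)}\le\|a\|_{L^p}$. Apply (F1). $\square$

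## B Proof of Theorem 1

Write $\eta=\eta_N$. We may assume $\eta\le\frac12$, since otherwise both claims are trivial. Let $X_\theta=x_\ell$ for $\theta\in[\theta_\ell,\theta_{\ell+1})$, and $X_1=x_M$. By (4),
$$Y:=\log(\widehat Z/Z)=\int_0^1g_\theta(X_\theta)\,d\theta.$$
Fix $\tau\in\mathbb R$ and a Borel function $\varphi$ with $|\varphi|\le1$. For the process started from $x$ at time $\theta$, define
$$f_\theta(x)=\mathbb E_{\theta,x}\Big[e^{i\tau\int_\theta^1g_t(X_t)dt}\varphi(X_1)\Big].$$
Then $f$ is Borel and $|f|\le1$. Conditioning on the first Poisson point after $\theta$ gives
$$f_\theta(x)=e^{\int_\theta^1(i\tau g_u(x)-N)du}\varphi(x)+N\int_\theta^1e^{\int_\theta^t(i\tau g_u(x)-N)du}P_tf_t(x)\,dt.$$
So $\theta\mapsto f_\theta(x)$ is absolutely continuous, with $\partial_\theta f=N(f-P_\theta f)-i\tau gf$. Consequently,
$$\partial_\theta(f\pi_\theta)=\big[N(f-P_\theta f)+(1-i\tau)gf\big]\pi_\theta,$$
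$$\partial_\theta(|f|^2\pi_\theta)=\big[2N\operatorname{Re}\big(\bar f(f-P_\theta f)\big)+g|f|^2\big]\pi_\theta.$$
Both right sides are integrable in $(\theta,x)$. Integrating and using the invariance of $\pi_\theta$ gives
$$\mathbb E_\pi\varphi-\mathbb E[e^{i\tau Y}\varphi(X_1)]=(1-i\tau)\langle g,f\rangle,\tag{5}$$
$$N\mathcal E(f)=\mathbb E_\pi|\varphi|^2-\mathbb E_{\pi_0}|f_0|^2-\langle g,|f|^2\rangle.\tag{6}$$

Put $D=1\vee N\mathcal E(f)$, which is finite. The functions $\pm|f|^2/(2\sqrt D)$ are admissible in the definition of $\eta$, and so is $\operatorname{Re}(zf)/\sqrt D$ for each complex $z$ with $|z|=1$. Thus (6) gives $D\le1+2\eta\sqrt D$, whence $\sqrt D\le1+2\eta\le2$. By (5),
$$\big|\mathbb E_\pi\varphi-\mathbb E[e^{i\tau Y}\varphi(X_1)]\big|\le2\eta\sqrt{1+\tau^2}.$$
Taking $\tau=0$ and $\varphi$ an indicator proves the total variation bound. Taking $\varphi=1$ and applying (F4) with $u=4/\varepsilon$ gives
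$$\Pr(|Y|>\varepsilon/2)\le4\eta\sqrt{1+16/\varepsilon^2}\le17\eta/\varepsilon.$$
Finally, $|Y|\le\varepsilon/2$ implies $|e^Y-1|\le\varepsilon$. $\square$

## C Proofs for Section 4

### C.1 Proof of Proposition 1

Let $f$ be admissible in the definition of $\eta_N$. Draw $\theta$ uniformly, then $X\sim\pi_\theta$, and an independent $\xi$. Set $\Delta=f_\theta(X+h_\theta\xi)-f_\theta(X)$.

Let $B$ be the event $V_\theta(X+h_\theta\xi)>V_\theta(X)+1$, which has probability $\omega$. Off $B$ the acceptance probability is at least $1/e$, so $\mathbb E[\Delta^2 1_{B^c}]\le e/N$. Since $|\Delta|\le2$, for every $k\ge1$,
$$\|\Delta\|_{L^k}\le2N^{-1/(k\vee2)}+2\omega^{1/k}.\tag{7}$$

The function $F_\theta(x)=\mathbb Ef_\theta(x+h_\theta\xi)$ belongs to $C_b^1$, and
$$\nabla F_\theta(x)=h_\theta^{-1}\mathbb E\big[(f_\theta(x+h_\theta\xi)-f_\theta(x))\,\xi\big].$$
Pairing with a unit vector and applying Hölder's inequality gives
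$$h_\theta\|\nabla F_\theta(X)\|\le c_p\,\mathbb E\big[|\Delta|^q\mid\theta,X\big]^{1/q}.$$
By Definition 1 and Hölder's inequality in $\theta$,
$$\langle g,f\rangle=\langle g,F\rangle-\mathbb E[g_\theta(X)\Delta]\le c_p\|a/h\|_{L^p}\|\Delta\|_{L^q}+\sqrt{\mathcal J}\,\|\Delta\|_{L^2}.$$
Now apply (7). $\square$

### C.2 Proof of Theorem 2

We first show that
$$h_\theta=\frac{\delta}{2\sqrt s\,G_\theta}\quad\Longrightarrow\quad\omega\le\delta^s.\tag{8}$$
Let $u=\pi_\theta^{1/s}$. If $V_\theta(y)>V_\theta(x)+1$, then
$$u(x)-u(y)\ge(1-e^{-1/s})u(x)\ge u(x)/(2s).$$
Sobolev functions satisfy $\|u(\cdot+z)-u\|_{L^s}\le\|z\cdot\nabla u\|_{L^s}$. Hence the integrand in $\omega$ is at most
$$(2s)^s\,\mathbb E\|u(\cdot+h_\theta\xi)-u\|_{L^s}^s\le\big(2s\,h_\theta c_s\|\nabla u\|_{L^s}\big)^s\le\delta^s,$$
where we used $c_s\le\sqrt s$. This proves (8).

(a) Take $\delta=N^{-1/s}$, so that $\omega\le1/N$. Since $c_p\le1$ and $q\ge2$, Proposition 1 gives
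$$\eta_N\le8\sqrt s\,L\,N^{1/s-1/q}+4\sqrt{\mathcal J/N}\le12\varepsilon/C.$$
Also $\Pr(M>2N)\le1/N\le1/C$ by Chebyshev's inequality. Theorem 1 gives both claims for large $C$.

(b) Put $\Lambda=C_{p,s}(1\vee L\vee\sqrt{\mathcal J})/\varepsilon$, $\delta=\Lambda^{-2/(s-q)}$ and $N=(\Lambda/\delta)^2$. Since $q<2$, each of $\delta^{-1}N^{-1/2}$, $\delta^{s/q-1}$, $N^{-1/2}$ and $\delta^{s/2}$ is at most $1/\Lambda$. Hence $\eta_N\le(8c_p\sqrt s+4)\varepsilon/C_{p,s}$. Take $C_{p,s}$ large and conclude as in (a). $\square$

### C.3 Proof of Theorem 3

For $\lambda>0$, let $U_\lambda=V+\frac\lambda2\|\cdot\|^2$, $\nu_\lambda\propto e^{-U_\lambda}$ and $m_\lambda^2=\mathbb E_{\nu_\lambda}\|x\|^2$. All moments of $\nu_\lambda$ are finite, which justifies the integrations by parts below. Along a curve $\nu_{\lambda(\theta)}$,
$$g_\theta=-\tfrac12\lambda'(\theta)(\|x\|^2-m_\lambda^2),\qquad\operatorname{Var}_{\nu_\lambda}\|x\|^2=-2\,\partial_\lambda m_\lambda^2.\tag{9}$$
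Moreover, $m_\lambda\uparrow m$ as $\lambda\downarrow0$.

**Step 1: score moments.** For $s\ge2$,
$$\mathbb E_{\nu_\lambda}\|\nabla U_\lambda\|^s=\mathbb E_{\nu_\lambda}\nabla\cdot\big(\|\nabla U_\lambda\|^{s-2}\nabla U_\lambda\big)\le(\beta+\lambda)(d+s)\,\mathbb E_{\nu_\lambda}\|\nabla U_\lambda\|^{s-2}.$$
By Hölder's inequality, Assumption 2 holds with $G_\theta=\sqrt{2ds(\beta+\lambda(\theta))}$.

Suppose this choice gives $L/\varepsilon\lesssim\sqrt s\,K$, with $K\ge e$ independent of $s$. Take $s=q+q^2\log K$, so that $\kappa=q+1/\log K$. Then Theorem 2(a) costs
$$\widetilde O(K^q)+O(\mathcal J/\varepsilon^2).\tag{10}$$

**Step 2: initialization.** Let $\lambda_*=100d\beta/\varepsilon$. Assumption 3 gives
$$e^{-V(0)-(\lambda_*+\beta)\|x\|^2/2}\le e^{-U_{\lambda_*}(x)}\le e^{-V(0)-(\lambda_*-\beta)\|x\|^2/2}.$$
The ratio of the two outer integrals is at least $(1-2\beta/\lambda_*)^d\ge1-\varepsilon/50$. So the explicit integral $\widetilde Z$ of the left side approximates $\int e^{-U_{\lambda_*}}$ to relative error $\varepsilon/50$. Likewise, $\mathcal N(0,I/(\lambda_*+\beta))$ is within $\varepsilon/50$ of $\nu_{\lambda_*}$ in total variation.

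**Step 3: from $\lambda_*$ to $2\beta$.** Use $\lambda(\theta)=\lambda_*e^{-T\theta}$ with $T=\log(50d/\varepsilon)$. Here $\nu_\lambda$ is $\lambda/2$-strongly log-concave with mode $0$. By (F2) and (9), $\mathbb Eg_\theta^2\le4dT^2$. By (F2) and Cauchy–Schwarz, $a_\theta=T\sqrt{8d/\lambda(\theta)}$ is a 2-speed. Thus $L\lesssim\sqrt s\,dT$, and (10) with $q=2$ gives the cost $\widetilde O(d^2/\varepsilon^2)$.

**Step 4: from $2\beta$ to $0$.** On the curve (3), $L\le\sqrt{6sd\beta}\,\mathcal L_p$. Since $|\lambda'|\le2r\beta$, (9) gives
$$\mathcal J\le\frac{r\beta}2\int_0^{2\beta}\operatorname{Var}_{\nu_\lambda}\|x\|^2\,d\lambda\le r\beta m^2.$$
So (10) gives the remaining terms of the stated bound.

**Step 5: combining the phases.** Start from the Gaussian of Step 2. Run Steps 3 and 4 consecutively, each at accuracy $\varepsilon/4$, and return $\widetilde Ze^{-W_1-W_2}$, where $W_1,W_2$ are the two works.

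Replacing the initial law by $\nu_{\lambda_*}$ changes probabilities by at most $1/50$. The first phase then fails with probability at most $1/20$, and it ends within $1/20$ of $\nu_{2\beta}$. The second phase therefore fails with probability at most $2/20$. The total is below $1/4$. On success,
$$\widehat Z/Z\in\big[(1-\varepsilon/50)(1-\varepsilon/4)^2,\ (1+\varepsilon/4)^2\big]\subset[1-\varepsilon,1+\varepsilon].$$

**Step 6: $d\le\beta m^2\le6\beta\mathcal A_2$.** Let $\Psi=x\cdot\nabla U_\lambda-d$. Integration by parts gives $\mathbb E_{\nu_\lambda}[\phi\Psi]=\mathbb E_{\nu_\lambda}[x\cdot\nabla\phi]$. The choices $\phi=1$, $\Psi$ and $\|x\|^2$ yield
$$\mathbb E\Psi=0,\qquad d\le(\beta+\lambda)m_\lambda^2,\qquad\mathbb E\Psi^2\le2(\beta+\lambda)m_\lambda^2,\qquad\mathbb E[\|x\|^2\Psi]=2m_\lambda^2.$$
Cauchy–Schwarz and (9) give $-\partial_\lambda m_\lambda^2\ge m_\lambda^2/(\beta+\lambda)$. Thus $(\beta+\lambda)m_\lambda^2$ is nonincreasing, so $\beta m^2\ge3\beta m_{2\beta}^2\ge d$. Finally,
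$$\mathcal A_2\ge W_2^2(\pi_0,\pi)\ge(m-m_{2\beta})^2\ge(1-3^{-1/2})^2m^2\ge m^2/6.\qquad\square$$

## D Proofs for Section 5

### D.1 A Tree of Boxes

Let $Q=[0,1]^d$, $n=\lfloor d^2/s\rfloor$ and $l_j=2^{-j/d}$. Then $2^{-d/s}\le l_n\le2\cdot2^{-d/s}$. Set $\mathcal R_0=\{Q\}$, and obtain $\mathcal R_{j+1}$ by bisecting every box of $\mathcal R_j$ in coordinate $1+(j\bmod d)$. The sides of boxes in $\mathcal R_j$ lie in $[l_j/2,2l_j]$.

Write $tR$ for the dilation of a box $R$ about its center. For $R\in\mathcal R_j$, let $R^\sharp$ be the concentric box with relative side $3/4$ in the coordinate about to be bisected and $1/2$ in the others. We use three properties:

- $|R^\sharp|=\frac32\,2^{-d}|R|$.
- Each child $R'$ of $R$ satisfies $\frac12R'\subset R^\sharp\cap R'^\sharp$.
- $R^+:=(1+1/d)R^\sharp$ lies in the interior of $R$, and $|R^+|\le5\cdot2^{-d}|R|$.

Let $S_j^\sharp$ and $S_j$ be the unions of the boxes $R^\sharp$ and $R^+$ over $\mathcal R_j$. Let $S=\bigcup_{j\le n}S_j$, so that $|S|\le10d^22^{-d}$.

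Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. If $R^\sharp$ has center $c$ and half-widths $w_i$, put
$$\chi_R(x)=\prod_i\psi\big(d(|x_i-c_i|/w_i-1)\big).$$
This function is smooth, equals $1$ on $R^\sharp$, vanishes off $R^+$, and is nonincreasing along rays from $c$. Its gradient is $\lessapprox l_j^{-1}$ and its Hessian is $\lessapprox l_j^{-2}$. Define
$$b_j=9(\varepsilon\wedge l_j^s),\qquad H_j=\log(2^db_j),\qquad u_j=H_j\sum_{R\in\mathcal R_j}\chi_R,\qquad e^u=1+\sum_{j=0}^n(e^{u_j}-1).$$
For large $d$ we have $0<H_n\le\dots\le H_0\le d$ and $0\le u_j\le u\le2d$. The function $u$ vanishes off $S$. For $\theta\in[0,1]$, subadditivity of $t\mapsto t^\theta$ and the volume bounds give
$$e^{\theta u}1_S\le\sum_je^{\theta u_j}1_{S_j},\qquad\int_{S_j}e^{u_j}\le5b_j,\qquad\int_Se^u\lessapprox\varepsilon.\tag{11}$$
The level $j=0$ alone gives
$$\int_Q(e^u-1)\ge\tfrac32(9\varepsilon-2^{-d})\ge12\varepsilon.\tag{12}$$
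Since $\nabla u=\sum_je^{u_j-u}\nabla u_j$ and $e^{u_j-u}\le e^{(u_j-u)/s}$, Minkowski's inequality gives
$$\Big(\int_Q\|\nabla u\|^se^u\Big)^{1/s}\le\sum_j\Big(\int_{S_j}\|\nabla u_j\|^se^{u_j}\Big)^{1/s}\lessapprox\sum_j\frac{b_j^{1/s}}{l_j}\lessapprox1.\tag{13}$$

Write $F_B$ for the Lebesgue average of $F$ over $B$.

**Lemma 2.** Let $F\in C^1(Q)$, $\theta\in[0,1]$ and $\Gamma=(\int_Q\|\nabla F\|^qe^{\theta u})^{1/q}$. Then
$$\int_S|F-F_Q|\,e^{\theta u}\lessapprox\varrho\,\Gamma.$$

**Proof.** Assume $F_Q=0$. Let $B$ be a box with sides at most $2l$, and let $B'\subset B$ be a box. Averaging one coordinate at a time gives the first inequality below, and Hölder's inequality gives the second:
$$\|F-F_B\|_{L^q(B)}\le2dl\,\|\nabla F\|_{L^q(B)},\qquad|F_{B'}-F_B|\le2dl\,|B'|^{-1/q}\|\nabla F\|_{L^q(B)}.\tag{14}$$
Since $u\ge H_k$ on $S_k^\sharp$, we also have $\|\nabla F\|_{L^q(S_k^\sharp)}\le e^{-\theta H_k/q}\Gamma$. Put $t_k=l_k(2^de^{-\theta H_k})^{1/q}$.

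**Step 1: descending the tree.** Let $F_j$ be the function equal to $F_{R^\sharp}$ on each $R\in\mathcal R_j$. For a child $R'$ of $R$, compare both averages with the average over $\frac12R'$ by (14):
$$|F_{R^\sharp}-F_{R'^\sharp}|\le2dl_j\,(2^{-d}|R'|)^{-1/q}\big(\|\nabla F\|_{L^q(R^\sharp)}+\|\nabla F\|_{L^q(R'^\sharp)}\big).$$
Summing $q$-th powers with weights $|R'|$ gives $\|F_j-F_{j+1}\|_{L^q(Q)}\lessapprox(t_j+t_{j+1})\Gamma$.

Applying (14) to $R^\sharp\subset R\in\mathcal R_n$ gives $\|F_n-F\|_{L^q(Q)}\lessapprox l_n2^{d/q}\Gamma$. Applying it to $Q$ gives $\|F\|_{L^q(Q)}\lessapprox\Gamma$. Telescoping,
$$\|F_j\|_{L^q(Q)}\lessapprox\Big(1+l_n2^{d/q}+\sum_{k=j}^nt_k\Big)\Gamma.$$

**Step 2: the plateaus.** We have $\int_{S_j^\sharp}|F_j|=\frac32\,2^{-d}\|F_j\|_{L^1(Q)}$. By Hölder's inequality and (14), $\int_{S_j^\sharp}|F-F_j|\lessapprox2^{-d}t_j\Gamma$.

For $k\ge j$ we have $H_j\ge H_k/q$. So $2^{-d}e^{\theta H_j}t_k$ is largest at $\theta=1$, where it equals $b_jl_kb_k^{-1/q}$. Hence
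$$e^{\theta H_j}\int_{S_j^\sharp}|F|\lessapprox b_j\Big(1+l_n2^{d/q}+\sum_{k=j}^nl_kb_k^{-1/q}\Big)\Gamma\lessapprox\varrho\,\Gamma.\tag{15}$$
The last step uses $b_j\le9\varepsilon$, $l_n\le2\cdot2^{-d/s}$, $n\le d^2$, and
$$l_kb_k^{-1/q}\le\varepsilon^{-1/q}+l_k^{1-s/q}\le\varepsilon^{-1/q}+1+2^{d(1/q-1/s)}.$$

**Step 3: the boundary layers.** Put the origin at the center of $R\in\mathcal R_j$, and let $t_*=(1+1/d)^{-1}$. For $x\in R^+$,
$$|F(x)|\le|F(t_*x)|+\sqrt d\int_{t_*}^1\|\nabla F(tx)\|\,dt.$$
Multiply by $e^{\theta u_j(x)}$, use $u_j(x)\le u_j(tx)\le H_j$, and integrate over $R^+$. Each change of variables has Jacobian $t^{-d}\le e$. Summing over $R$ gives
$$\int_{S_j}|F|e^{\theta u_j}\le e\cdot e^{\theta H_j}\int_{S_j^\sharp}|F|+e\sqrt d\int_{S_j}\|\nabla F\|e^{\theta u_j}.$$
By Hölder's inequality and (11), the last integral is at most $(5b_j)^{1/p}\Gamma\lesssim\varrho\Gamma$. Apply (15), sum over $j$, and use the first inequality of (11). $\square$

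### D.2 Proof of Proposition 2

**The family.** Let $\sigma=1/(3d^2)$ and $\zeta\in[0,1)^d$. Call a cell $K=\sigma(z+\zeta+Q)$, $z\in\mathbb Z^d$, *active* if it lies in the shell $\{\sqrt d/2\le\|x\|\le2\sqrt d\}$. Put $U(x)=u(x/\sigma-z-\zeta)$ on active cells and $U=0$ elsewhere. Then $U$ is smooth and vanishes off the compact union $\Sigma$ of the copies of $S$.

The family consists of the potentials $V^\zeta=\frac12\|x\|^2-U$ and the null potential $\frac12\|x\|^2$. The proofs of (ii) and (iii) cover the null potential by taking $\Sigma=\emptyset$.

Let $\gamma_\alpha=\mathcal N(0,I/\alpha)$. For $1\le\alpha\le d$, its log-density varies by at most $2\alpha\sigma d<\log2$ on an active cell. So for $\phi\ge0$,
$$\tfrac12\gamma_\alpha(K)\,\phi_K\le\int_K\phi\,d\gamma_\alpha\le2\gamma_\alpha(K)\,\phi_K.\tag{16}$$
For large $d$, the active cells cover $\{0.6\sqrt d\le\|x\|\le1.9\sqrt d\}$, which has $\gamma_1$-measure at least $3/4$.

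**Proof of (i).** Let $Z_*$ be the normalizing constant of the null potential. By (12) and (16), every $V^\zeta$ has $Z\ge(1+4.5\varepsilon)Z_*$. Note that $(1-\varepsilon)(1+4.5\varepsilon)>1+\varepsilon$. For a successful algorithm, the event $\widehat Z\le(1+\varepsilon)Z_*$ therefore has probability at least $3/4$ on the null potential and at most $1/4$ on each $V^\zeta$.

Draw $\zeta$ uniformly, independently of the algorithm's seed. A fixed point lies in $\Sigma$ with probability at most $|S|$. With the same seed, the runs on the null potential and on $V^\zeta$ agree unless a query of the null run lies in $\Sigma$. A budget of $T$ queries must thus satisfy $T|S|\ge\frac12$, which proves (i).

**A common estimate.** Let $\mu=e^{\theta U}\gamma_\alpha$ with $\theta\in[0,1]$ and $\alpha\ge1$. For $F\in C_b^1$, put $c=\mathbb E_{\gamma_\alpha}F$ and $\Gamma_*=\|\nabla F\|_{L^q(\mu)}$. Since $\mu\ge\gamma_\alpha$, (F3) gives $\|F-c\|_{L^1(\gamma_\alpha)}\le2\Gamma_*$. If $q\ge2$, (F2) also gives $\|F-c\|_{L^2(\gamma_\alpha)}\le\Gamma_*$. We claim that if $\alpha\le d$ or $q\ge2$, then
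$$\mu(\Sigma)\lessapprox\varepsilon,\qquad\int_\Sigma|F-c|\,d\mu\lessapprox\varrho\,\Gamma_*.\tag{17}$$

Suppose first that $\alpha\le d$. The first bound follows from (11) and (16). For the second, split $|F-c|\le|F-F_K|+|F_K-c|$ on each active cell, and apply Lemma 2 after rescaling the cell to $Q$. With (11), (16) and $\sigma\le1$, this gives
$$\int_\Sigma|F-c|\,d\mu\lessapprox\sum_K\gamma_\alpha(K)\Big[\varrho\,\big((\|\nabla F\|^qe^{\theta U})_K\big)^{1/q}+\varepsilon|F_K-c|\Big].$$
By Hölder's inequality and (16), the right side is at most $2\varrho\Gamma_*+2\varepsilon\|F-c\|_{L^1(\gamma_\alpha)}\le6\varrho\Gamma_*$.

Suppose next that $\alpha>d$ and $q\ge2$. Then
$$\gamma_\alpha(\Sigma)\le\Pr(\|\xi\|^2\ge d^2/4)\le2^{d/2}e^{-d^2/16}.$$
So $e^{2d}\gamma_\alpha(\Sigma)^{1/2}\le2^{-d}\le\varepsilon$ for large $d$. Now $U\le2d$ and Cauchy–Schwarz give (17).

In particular, $1\le\mu(\mathbb R^d)\lessapprox1$. The normalization $\bar\mu$ of $\mu$ therefore satisfies $\bar\mu\le\mu$ and $\Gamma_*\lessapprox\|\nabla F\|_{L^q(\bar\mu)}$.

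**Proof of (ii).** Here $\alpha=1$, $\pi_\theta=\bar\mu$ and $g_\theta=U-\mathbb E_{\pi_\theta}U$. By (17), both $\mathbb E_{\pi_\theta}U$ and $\mathbb E_{\pi_\theta}U^2$ are $\lessapprox\varepsilon$. Hence $\mathcal J\lessapprox\varepsilon$.

By (13) and (16), $\|\nabla U\|_{L^s(\pi_\theta)}\lessapprox1$. Splitting over $\Sigma$ and its complement gives $\|x\|_{L^s(\pi_\theta)}\le2\sqrt d+\sqrt{d+s}$. Thus $G\lessapprox\sqrt s$.

Finally, $|g_\theta|\le2d$ on $\Sigma$ and $|g_\theta|\lessapprox\varepsilon$ off $\Sigma$. Therefore
$$|\mathbb E_{\pi_\theta}[g_\theta F]|\le\int|g_\theta|\,|F-c|\,d\mu\lessapprox\varrho\,\|\nabla F\|_{L^q(\pi_\theta)}.$$
Lemma 1(ii) gives $\mathcal L_p\lessapprox\varrho$.

**Proof of (iii).** If $s>d^2$, then $n=0$ and $u=H_0\chi_Q$. So all the potentials are $\beta$-smooth for a common $\beta\lessapprox1$. Since $U$ vanishes near $0$, we have $\nabla V(0)=0$.

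On the curve (3), $\pi_\theta$ is the normalization of $\mu=e^U\gamma_\alpha$ with $\alpha=1+2\beta(1-\theta)$. Its second moment is at most $4d+d=5d$. By (9), $|g_\theta|\le\beta(\|x\|^2+5d)$. Hence $|g_\theta|\lessapprox1$ on $\Sigma$ and $\|g_\theta\|_{L^2(\gamma_\alpha)}\lessapprox1$. Using (17) on $\Sigma$ and Cauchy–Schwarz off $\Sigma$, for $q\ge2$ we get
$$|\mathbb E_{\pi_\theta}[g_\theta F]|\le\int|g_\theta|\,|F-c|\,d\mu\lessapprox(1+\varrho)\|\nabla F\|_{L^q(\pi_\theta)}.$$
Apply Lemma 1(ii). $\square$

### D.3 Proof of Theorem 4

Let $C$ be a universal constant large enough for the bounds below, and let $C'=C+1$.

(a) Choose $d=\lfloor\kappa\log_2(\Lambda/\log^{C'}\Lambda)\rfloor$. Since $\kappa>1$, we have $2^d\ge\Lambda\ge1/\varepsilon$ for large $\Lambda$, so Proposition 2 applies. As $L\ge1$,
$$\varrho\le L\Lambda^{-1/p}+L/\log^{C'}\Lambda.$$
Thus for large $\Lambda$,
$$G\mathcal L_p\le\sqrt s\,d^C\varrho\le L,\qquad\mathcal J\le d^CL/\Lambda\le L.$$
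The number of queries is at least $2^d/(20d^2)=\widetilde\Omega(\Lambda^\kappa)$.

(b) Take $\varepsilon=\frac12$. If $p>1$, then $1/q\le1/s$, so $\varrho\le2$ and Proposition 2 gives the claim. If $p=1$, use $\mathcal L_1\le\mathcal L_{p'}$ for some $p'>1$ with $1/p'+1/s\ge1$.

(c) For $p\in(1,2]$, choose $d=\lfloor q\log_2(\Lambda/\log^{C'}\Lambda)\rfloor$ and $s=d^2+1$. Again $2^d\ge1/\varepsilon$. For large $\Lambda$, Proposition 2(iii) gives
$$\sqrt{d\beta}\,\mathcal L_p\le d^C\big(2+L/\log^{C'}\Lambda\big)\le L,\qquad d^2+\beta m^2\le d^C\le L^2.$$
The number of queries is at least $2^d/(20d^2)=\widetilde\Omega(\Lambda^q)$.

For $p=1$, apply Proposition 2(iii) with $s=d^2+1$, $\varepsilon=\frac12$ and the exponent $p'=d/(d-1)$. Then $\varrho\le2$, so $\mathcal L_1\le\mathcal L_{p'}\lessapprox1$. Proposition 2(i) gives the claim. $\square$
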